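# Feedback Limits of Downlink Power Allocation with Four Types of Utility Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much feedback is needed to divide one resource among $N\ge3$ users with concave, convex, S-shaped, or inverse-S-shaped utility functions. The dual algorithm of Lee and Kwon loses at most the utility of one user. We show that reducing this loss to a small fraction $\epsilon$ of that bound takes $\tilde\Theta(N/\sqrt\epsilon)$ bits for deterministic algorithms, as does obtaining a fraction $1-\epsilon$ of the optimal network utility. For randomized algorithms, obtaining a fraction $1-\epsilon$ in expectation takes $\tilde\Theta(N+N^{3/4}/\sqrt\epsilon)$ bits. We assume that normalized marginal utilities are at most $L$, do not charge for broadcasts or computation, and suppress powers of $\log(NL/\epsilon)$. The lower bounds hold in a downlink with known, identical channels and utilities that are concave in the signal to interference and noise ratio.**

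## I. Introduction

In network utility maximization, the utility functions belong to the users, and the base-station learns about them through feedback. When they are concave, little feedback is needed, since a bisection on the price finds an almost optimal allocation. However, many wireless services have non-concave utility functions. Concave, convex, and S-shaped functions are treated in [2]. In [1], Lee and Kwon add inverse-S-shaped (IS-shaped) functions and give a dual algorithm for all four types. Its loss is at most the largest utility of one user, a bound of the same kind as the duality gap estimates in [3]. At finite precision, the dual approach needs only polylogarithmically many bits per user. Hence, it is natural to ask how far its guarantee can be improved with a given amount of feedback.

The closest earlier results come from economics. In [4], exact efficiency under increasing returns is shown to require an infinite-dimensional message space. In [5], exact allocation of identical units is shown to require communication linear in the number of units, even for two users, while approximation is exponentially cheaper. The first result concerns exact solutions, and the lower bound in the second uses utilities of unrestricted shape. To our knowledge, the joint dependence on the number of users and the accuracy has not been determined for the four types.

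In this paper, we determine it up to logarithmic factors, for utilities of bounded slope. With an average of $b$ bits per user, where $b$ is at least polylogarithmic, the smallest worst-case relative loss is

$$\tilde\Theta\!\left(\frac1{b^2}\right)\ \text{without randomization},\qquad \tilde\Theta\!\left(\frac1{\sqrt N\,b^2}\right)\ \text{with randomization}.$$

Hence, with polylogarithmic feedback per user, no deterministic algorithm improves the one-user bound of [1] by more than a polylogarithmic factor. With the same feedback, a randomized algorithm has relative loss $\tilde O(N^{-1/2})$. Unlike the asymptotic optimality in [1], this does not require the optimal utility to tend to infinity.

We use several known ideas. A convex user that cancels a concave one goes back to [4]. Finding a biased coordinate with limited communication is studied in [6], [7], and a related disjointness problem in [8]. Unbiased sampling gives a square-root saving for distributed quantiles [9], [10]. We also use the quadratic accuracy of piecewise linear approximation [11] and color-coding [12]. The main new difficulty is in the randomized upper bound. S-shaped users can be switched on in exponentially many combinations, and sampling errors do not cancel for all of them.

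Section II formulates the problem and proves the lower bounds. Section III develops algorithms that attain them. Section IV applies the results to the downlink, and Section V concludes.

## II. Basic Optimization Problem and Its Lower Bounds

We consider the problem of [1] with one unit of resource and $N\ge3$ users:

$$\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to }\sum_{i=1}^N x_i\le1,\quad x_i\ge0\ \ \forall i.\tag{1}$$

We denote its optimal value by OPT and make the following assumptions.

(a) $U_i$ is increasing and $U_i(0)=0$.

(b) $U_i$ is twice continuously differentiable, and $U_i'\le L$ for a known $L\ge1$.

(c) $\max_iU_i(1)\ge1/2$, which fixes the scale.

(d) $U_i$ is concave, convex, S-shaped (convex, then concave), or IS-shaped (concave, then convex).

Only user $i$ knows $U_i$. Since broadcasts are free, every bit sent by a user is public. The next speaker and the final feasible allocation are determined by the previous bits and, in a randomized algorithm, by shared random coins. Users follow the algorithm, and neither rounds nor computation are limited.

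The *cost* of an algorithm is the worst-case total number of bits sent by users. An algorithm is *$\epsilon$-efficient* if its expected network utility is at least $(1-\epsilon)\mathrm{OPT}$ on every instance. Since $\max_iU_i(1)\le\mathrm{OPT}$, a loss of at most $\epsilon\max_iU_i(1)$ implies $\epsilon$-efficiency. We write $t_+=\max\{t,0\}$.

We first construct the hard instances. Let $n=N-1$, and let user $i\le n$ hold row $i$ of a matrix $z\in\{0,1\}^{n\times m}$. Let $\bar z_k$ be the mean of column $k$. Define $\kappa=1/400$, $f(s)=\ln(1+s)$, $\psi(t)=(1-16t^2)_+^3$, and

$$h_i(s)=\frac{\kappa}{m^2}\sum_{k=1}^m z_{ik}\,\psi\!\left(ms-k+\tfrac12\right).$$

The utility functions are

$$U_i(x)=\frac{f(nx)+h_i(nx)}{n}\quad(i\le n),\qquad U_N(x)=\ln2-\ln(2-x).\tag{2}$$

On the support of $\psi$, we have $\psi''=96(1-16t^2)(80t^2-1)$. Hence, $|h_i''|\le96\kappa<1/4\le|f''|$ on $[0,1]$. Thus $f+h_i$ is concave, and it equals $f$ near zero and on $[1,\infty)$. It follows that (a)–(d) hold with $L=1$. The only non-concave utility is $U_N$, which is convex and does not depend on $z$.

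For a feasible $\mathbf x$, let $y=\sum_{i\le n}x_i$, and call $k(\mathbf x)=\max\{1,\lceil my\rceil\}$ the *selected column*.

*Lemma 1:* For (2), $\mathrm{OPT}<1$, and the loss of $\mathbf x$ is at least $\kappa m^{-2}(\max_k\bar z_k-\bar z_{k(\mathbf x)})$.

*Proof:* The numbers $s_i=nx_i$ have mean $y$. Let $\Delta(s)=f(y)+f'(y)(s-y)-f(s)\ge0$. Since $U_N(x_N)\le\ln2-f(y)$,

$$\sum_{i=1}^NU_i(x_i)\le\ln2+\frac1n\sum_{i\le n}\big(h_i(s_i)-\Delta(s_i)\big).$$

Suppose that $s_i$ lies in the support of a term of $h_i$ other than term $k(\mathbf x)$. Then $s_i\in[0,1]$ and $|s_i-y|\ge1/(4m)$, so $\Delta(s_i)\ge1/(128m^2)\ge h_i(s_i)$. In all other cases, $h_i(s_i)\le\kappa z_{i,k(\mathbf x)}/m^2$. Hence, the network utility is at most $\ln2+\kappa\bar z_{k(\mathbf x)}/m^2$.

Conversely, setting every $s_i=(k-\frac12)/m$ and giving the rest to user $N$ achieves $\ln2+\kappa\bar z_k/m^2$. ∎

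We use two standard facts. First, the inputs on which a deterministic algorithm produces a given transcript form a *rectangle*, i.e., a product of sets of rows. Second, two parties need $\Omega(m)$ bits to decide with error at most $1/3$ whether their subsets of $\{1,\dots,m\}$ intersect, even with shared coins [13].

*Theorem 1:* There are absolute constants $c,\epsilon_0>0$ such that, for $N\ge3$, $L\ge1$, and $0<\epsilon\le\epsilon_0$, every $\epsilon$-efficient algorithm has cost at least

$$c\left(N+\frac{N^{3/4}}{\sqrt\epsilon\,\ln^{3/4}(1/\epsilon)}\right).$$

If it is deterministic, its cost is at least $cN/\sqrt\epsilon$.

*Proof:* Let $T$ be the cost.

*(i) $T>N/4$.* Suppose otherwise. Give a uniformly random user $j$ the utility $x$, and give the others $x/2$. Fix the coins and consider the run in which everyone has $x/2$. At most $N/4$ users speak in it, and the allocation is unchanged if $j$ is not among them. Hence, $\mathbb E x_j\le1/4+1/N\le7/12$. The expected utility is at most $19/24$, while $\mathrm{OPT}=1$, a contradiction.

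*(ii) $T=\Omega(\epsilon^{-1/2})$.* Let $m=\lfloor1/(100\sqrt\epsilon)\rfloor$. Each of two parties fills $\lfloor n/2\rfloor$ rows with the indicator of its set, and any remaining row is zero. If the sets intersect, selecting a column outside the intersection loses at least $\kappa/(3m^2)>8\epsilon$. By Markov's inequality, this has probability at most $1/8$. Two more bits test the selected column, so $T+2=\Omega(m)$.

*(iii) The deterministic bound.* By (ii), we may assume that $n\ge8$. With the same $m$, Lemma 1 gives $\bar z_{k(\mathbf x)}>\max_k\bar z_k-1/4$ on every input. Append the $n$ entries of the selected column to the transcript.

Call $z$ *low* if every column mean is at most $1/2$. At least a fraction $2^{-m}$ of all matrices are low. If the rectangle of a transcript contains a low matrix, then all column means of all its matrices are below $3/4$. Rows can be chosen independently in a rectangle, so each column has more than $n/4$ entries that vanish throughout it. Hence, it contains at most a fraction $2^{-mn/4}$ of all matrices. Covering the low matrices requires

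$$T+n\ge m(n/4-1)\ge mn/8,$$

which gives $T=\Omega(N/\sqrt\epsilon)$.

*(iv) The randomized bound.* Now let $\rho=8\sqrt{\ln(1/\epsilon)/n}$ and $m=\lfloor\sqrt{\rho/\epsilon}/100\rfloor$. By (i), it suffices to show that $T=\Omega(\rho^{-3/2}\epsilon^{-1/2})$. This follows from (ii) if $\rho>1/2$, and from (i) if $m<8$. In the remaining case, suppose that $T\le m/(4\rho^2)$.

Under $P_0$, let the entries of $z$ be independent fair bits. Under $P_k$, let the entries of column $k$ instead have mean $(1+\rho)/2$. Fix the coins. For a transcript with rectangle $R$, let $a_{ik}=\mathbb E_0[2z_{ik}-1\mid R]$. Then

$$\frac{P_k(R)}{P_0(R)}=\prod_i(1+\rho a_{ik}),\qquad\sum_{i,k}a_{ik}^2\le2\ln\frac1{P_0(R)}.$$

The inequality holds because entropy is subadditive and a bit of mean $(1+a)/2$ has entropy at most $\ln2-a^2/2$. Also, $\mathbb E_0a_{ik}=0$, and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. Hence, the relative entropies of the transcript distributions satisfy

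$$\sum_kD(P_0\|P_k)\le\rho^2\,\mathbb E_0\sum_{i,k}a_{ik}^2\le2\rho^2T\ln2.$$

Choose $k$ uniformly and draw $z$ from $P_k$. By Pinsker's inequality, column $k$ is selected with probability at most $1/m+\sqrt{\rho^2T/m}\le5/8$. By Hoeffding's inequality, all column means are within $\rho/8$ of their expectations, except with probability $2m\epsilon^2\le1/8$.

Thus, with probability at least $1/4$, the selected mean is at least $\rho/4$ below the largest. The expected loss is at least $\kappa\rho/(16m^2)>\epsilon$ for every choice of the coins, a contradiction. ∎

## III. Algorithms That Attain the Bounds

Let $\epsilon\le1/2$. We first make the problem finite. Let $M=\lceil NL/\epsilon\rceil$, $\ell=\ln M$, and

$$d_i(k)=\max\Big\{1,\Big\lceil\tfrac{MN}{\epsilon}\big(U_i(\tfrac kM)-U_i(\tfrac{k-1}M)\big)\Big\rceil\Big\},\qquad u_i(x)=\sum_{k=1}^xd_i(k).$$

Then $d_i(k)\in\{1,\dots,M\}$, and $\frac\epsilon{MN}u_i(x)$ is within $\epsilon/N$ of $U_i(x/M)$. Rounding an allocation down to multiples of $1/M$ loses at most $\epsilon$. Hence, at a loss of $O(\epsilon)\max_iU_i(1)$, we may allocate $M$ indivisible units with utilities $u_i$. Let $Z$ be the optimal value of this problem. From now on, intervals of allocations consist of integers.

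By (d), the sequence $d_i$ either rises and then falls, or falls and then rises, in the weak sense. Hence, user $i$ can fix $0<c_i<M$ and one of two descriptions:

- *Type S:* $u_i$ is convex on $[0,c_i]$ and concave on $I_i=[c_i,M]$.
- *Type IS:* $u_i$ is concave on $I_i=[0,c_i]$ and convex on $[c_i,M]$.

Let $\Lambda$ be the set of rationals between $0$ and $M$ with denominator at most $M$. Every number sent below has $O(\ell)$ bits.

We need the following form of the one-user bound in [1], [3]. Take any set of users, each restricted to a set $X_i\subseteq[0,M]$ containing zero. Let $V$ be their optimal utility from at most $y$ units, and let $\hat u_i$ be the least concave majorant of $u_i$ restricted to $X_i$. Call $x\in[0,\max X_i]$ a *gap point* if $x\notin X_i$ or $\hat u_i(x)>u_i(x)$.

*Lemma 2:* Let $\tau\ge0$. If $\hat u_i\le\tau$ at all gap points, then some $\mu\in\Lambda$ satisfies

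$$\mu y+\sum_i\max_{x\in X_i}\{u_i(x)-\mu x\}\le V+\tau.$$

*Proof:* Sort the unit steps of all $\hat u_i$ by decreasing slope, breaking ties by user and then by position. Take the first $y$ steps, or all of them if there are fewer. Let $\mu$ be the next slope, or zero if none remains. The resulting $x_i$ maximizes $\hat u_i(x)-\mu x$, so the left side is at most $\sum_i\hat u_i(x_i)$. A gap point is interior to a linear piece, whose steps are consecutive in the order. Hence, at most one $x_i$ is a gap point, and resetting it to zero loses at most $\tau$. ∎

Let $\lambda^*$ minimize the dual function $\lambda M+\sum_i\max_x\{u_i(x)-\lambda x\}$ over $\Lambda$, and let $B$ be the minimum. By convexity, a bisection finds both with $O(N\ell^2)$ bits. Weak duality and Lemma 2 give

$$Z\le B\le Z+\max_iu_i(M)\le2Z.\tag{3}$$

### A. Deterministic algorithm

A *cell* is an interval $J=[p,q]$ with $p<q$. Adjacent cells share an endpoint. For a cell of user $i$, define

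$$\omega(J)=(q-p)\Big(\max_{p<k\le q}d_i(k)-\min_{p<k\le q}d_i(k)\Big).$$

On $J$, the function $u_i$ is within $\omega(J)$ of its chord.

*Lemma 3:* Let $K\subseteq[0,M]$ be an interval with at least two points, $\sigma\in\Lambda$, and $0<\delta\le1$. Let $g(x)=a+\sigma x-u_i(x)$, where $a$ is chosen so that $\min_Kg=0$. Then $K$ can be divided into $O(\ell/\sqrt\delta)$ cells, each satisfying $\omega(J)\le\delta\min_Jg$.

*Proof:* Split $K$ into at most six intervals on which the increments $\sigma-d_i(k)$ are monotone and are all positive, all negative, or all zero. An interval of the last kind is one cell with $\omega=0$.

On the others, $g$ and $|\sigma-d_i|$ are monotone, and their nonzero values lie between $1/M$ and $M^2$. Divide this range into $O(\ell/\sqrt\delta)$ classes of ratio $1+\sqrt\delta$, with zero as a separate class. Make each unit step across which $g$ changes class a cell of its own, which has $\omega=0$. Also cut wherever $|\sigma-d_i|$ changes class. Every remaining cell satisfies

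$$\omega(J)\le\sqrt\delta\,(q-p)\min_{p<k\le q}|\sigma-d_i(k)|\le\sqrt\delta\,|g(q)-g(p)|\le\delta\min_Jg.\qquad∎$$

**Algorithm 1**

(a) Find $\lambda^*$.

(b) Each user applies Lemma 3 with $K=[0,M]$, $\sigma=\lambda^*$, and $\delta=\epsilon$. It sends the cell endpoints and its utilities there.

(c) The base-station maximizes the sum of the linear interpolants subject to $\sum_ix_i=M$.

*Theorem 2:* Under (a)–(d) of Section II, for $0<\epsilon\le1/2$, a deterministic algorithm of cost $O(N\epsilon^{-1/2}\log^2(NL/\epsilon))$ loses at most $\epsilon\max_iU_i(1)$.

*Proof:* Let $g_i$ be the function in Lemma 3 for user $i$. If $\sum_ix_i=M$, then $\sum_iu_i(x_i)=B-\sum_ig_i(x_i)$. Interpolation changes each $g_i(x_i)$ by at most $\epsilon g_i(x_i)$. Hence, the output of Algorithm 1 satisfies $\sum_ig_i(x_i)\le\frac{1+\epsilon}{1-\epsilon}(B-Z)$. By (3), it loses at most $4\epsilon\max_iu_i(M)$. Dividing $\epsilon$ by a constant completes the proof. ∎

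### B. Randomized algorithm

We may assume that $\epsilon\le N^{-1/2}$, since the target cost is already $\tilde O(N)$ at that value. Let $\tau=B/\sqrt N$. For a user of type S, let $t_i$ maximize $u_i(x)/x$ on $I_i$. Call this user *heavy* if $u_i(t_i)>\tau$. All other users, including those of type IS, are *light*. Call user $i$ *regular* in an allocation if $x_i\in\{0\}\cup I_i$.

*Lemma 4:* There are an optimal allocation $\mathbf x^o$ and a user $j$ such that all other users are regular, and at most $2\sqrt N+1$ heavy users other than $j$ receive a positive amount.

*Proof:* Among optimal allocations, minimize the number of irregular users, and then the number of positive coordinates.

Two irregular users would both be interior to their convex intervals. Their total utility is convex in a transfer between them, so a transfer in one direction loses nothing until one of them reaches an endpoint. That user is then regular, or it has all $M$ units and the other has zero. This contradicts minimality. Let $j$ be the only irregular user, or any user if there is none.

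Next, suppose that two regular heavy users $a,b$ have positive amounts and utilities at most $\tau/2$. Write $\sigma_i=u_i(t_i)/t_i$, and assume that $\sigma_a\ge\sigma_b$. Note that $x_a<t_a$. Move all of $x_b$ to $a$. If $x_a+x_b\ge t_a$, then $a$ gains more than $\tau/2$. Otherwise, by concavity, it gains at least

$$x_b\,\frac{u_a(t_a)-u_a(x_a)}{t_a-x_a}\ge x_b\sigma_a\ge u_b(x_b).$$

Both cases contradict minimality. Finally, at most $2Z/\tau\le2\sqrt N$ users have utility above $\tau/2$. ∎

User $j$ will not have to describe its utility, since it can optimize against public information about the others. We now produce this information, beginning with the heavy users. An *offer* is a public triple $(i,x,v)$ of integers with $v\le u_i(x)$. We call $i$ its owner, $x$ its amount, and $v$ its value.

*Lemma 5:* Let $F$ be the pointwise maximum of the utilities of a group of $n$ users. With $\tilde O(n+\sqrt{n/\epsilon})$ expected bits, the group can determine, for every $x\in[1,M]$, an offer of amount $x$ and value at least $(1-2\epsilon)F(x)$.

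*Proof:* We work in rounds, starting with the single live interval $[0,M]$. For a live interval of length one, maximizing users make exact offers at its endpoints. For a longer one, $J=[p,q]$, let $r=\lfloor(p+q)/2\rfloor$. A user $i$ attaining $F(r)$ sends the line $H(x)=u_i(r)+d_i(r)(x-r)$.

Any user rejects $J$ if its utility exceeds $(1+\epsilon)H$ somewhere on $J$. User $i$ also rejects $J$ if its utility is below $(1-\epsilon)H$ somewhere on $J$. Users speak in turn and list only intervals not yet rejected. A rejected interval is split at $r$ into two live intervals. An accepted one gives the required offers $(i,x,\lceil(1-\epsilon)H(x)\rceil)$. There are $O(\ell)$ rounds.

To find the maximizing users, the users speak in random order and report only the points at which they beat the current record. Each point has at most $1+\ln n$ records in expectation. Hence, a round with $R$ live intervals takes $\tilde O(n+R)$ expected bits. It remains to count the rejections in one round.

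Let $d_F(k)=F(k)-F(k-1)\in[1,M]$. If user $i$ attains $F(k)$ and $0<k<M$, then

$$d_F(k)\le d_i(k),\qquad d_i(k+1)\le d_F(k+1).\tag{4}$$

Each sequence $\ln d_i$ has total decrease at most $\ell$ and total variation at most $2\ell$. By (4), $\ln d_F$ has total decrease at most $n\ell$, and hence total variation at most $(2n+1)\ell$.

Let $\nu(J)$ be the sum of the variations of these $n+1$ sequences over $p<k\le q$. For $p\ge1$, let $\alpha(J)=\ln(F(q)/F(p))$. Within a round, $\sum\nu(J)\le(4n+1)\ell$ and $\sum\alpha(J)\le2\ell$.

By (4) at $r$, every increment of $u_i$ on $J$ is within a factor $e^{\nu}$ of every increment of $F$ on $J$. If $p\ge1$ and $\nu,\alpha\le1$, both $u_i(x)$ and $H(x)$ therefore differ from $F(x)$ by at most

$$(e^\nu-1)(F(q)-F(p))\le4\nu\alpha F(x).$$

If also $\nu\alpha\le\epsilon/16$, then $J$ is accepted. Only $O(n\ell)$ intervals have $p=0$, $\nu>1$, or $\alpha>1$. By the Cauchy–Schwarz inequality, $\sum\sqrt{\nu\alpha}=O(\ell\sqrt n)$, so only $O(\ell\sqrt{n/\epsilon})$ have $\nu\alpha>\epsilon/16$. ∎

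We now turn to the light users. Define

$$\phi_i(\lambda)=\max_{x\in I_i}\{u_i(x)-\lambda x\},\qquad\phi_i^+=\max\{\phi_i,0\}.$$

Let $\mu_0$ be the smallest price in $\Lambda$ with $\sum_{i\text{ light}}\phi_i^+(\mu_0)\le3B$. A bisection finds it with $\tilde O(N)$ bits. Set

$$w_i=\frac{\phi_i^+(\mu_0)}B+\frac1N,\qquad\delta_i=\frac\epsilon{\sqrt{w_i}},\qquad\delta=\epsilon\sqrt N.$$

Then $\sum_iw_i\le4$, $\delta_i\le\delta\le1$, and $\delta\tau=\epsilon B$.

Light user $i$ divides $I_i$ into cells as follows. If $0\in I_i$, then $[0,1]$ is one cell. On each block $K=I_i\cap[2^s,2^{s+1}]$, $s\ge0$, with at least two points, it applies Lemma 3 with accuracy $\delta_i$ and $\sigma=\max_Ku_i(x)/x$, so that $a=0$. For $x\in K$ and $\mu\ge0$, we have $\sigma x\le\mu x+2\phi_i^+(\mu)$. Hence, every cell satisfies

$$\omega(J)\le\delta_i\big(2\phi_i^+(\mu)+\mu x-u_i(x)\big)\quad\text{for all }x\in J,\ \mu\ge0.\tag{5}$$

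Call $J$ *$\mu$-small* if $\omega(J)\le2\delta_i\phi_i^+(\mu)$. For each cell $J=[p,q]$, the user's *report* contains:

- the endpoints, the utilities there, and $d_i(p+1)$ and $d_i(q)$;
- the largest $\mu\in\Lambda$ for which $J$ is $\mu$-small, if there is one;
- the increment $d_i(k_J)$ at an independent uniform index $k_J\in\{p+1,\dots,q\}$.

Since $\phi_i^+$ is nonincreasing, the report identifies the $\mu$-small cells for every $\mu\in\Lambda$. By Hölder's inequality, all reports together cost

$$\tilde O\Big(\epsilon^{-1/2}\sum_iw_i^{1/4}\Big)=\tilde O(N^{3/4}/\sqrt\epsilon).\tag{6}$$

Let $\bar\phi_i(\lambda)$ be the maximum of $u_i(x)-\lambda x$ over the reported endpoints. For a cell $J=[p,q]$, let $\beta_J(\lambda)$ be the excess of the maximum over $J$ above the maximum over $\{p,q\}$. By concavity,

$$\beta_J(\lambda)=u_i(p)-\lambda p+\sum_{k=p+1}^q(d_i(k)-\lambda)_+-\max_{x\in\{p,q\}}\{u_i(x)-\lambda x\}.\tag{7}$$

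We have $0\le\beta_J\le\omega(J)$, and $\beta_J(\lambda)=0$ unless $d_i(q)<\lambda<d_i(p+1)$. At most one cell of the user satisfies this condition, and $\phi_i=\bar\phi_i+\sum_J\beta_J$.

If that cell exists and is $\mu$-small, set $\beta_i(\mu,\lambda)=\beta_J(\lambda)$, and obtain $\hat\beta_i(\mu,\lambda)$ by replacing the sum in (7) with $(q-p)(d_i(k_J)-\lambda)_+$. Otherwise, set both to zero. Let $\pi_i(\mu)$ be the largest $\omega(J)$ among the user's $\mu$-small cells, or zero if there are none. Both $\hat\beta_i$ and $\pi_i$ are public, and

$$0\le\beta_i(\mu,\lambda)\le\pi_i(\mu)\le2\delta_i\phi_i^+(\mu).\tag{8}$$

The variables $\hat\beta_i$ are independent across users and have means $\beta_i$. For $\mu\ge\mu_0$, each lies in an interval of length at most $\pi_i(\mu)\le2\epsilon B\sqrt{w_i}$. The squares of these lengths sum to at most $16\epsilon^2B^2$.

Let $\mathcal L_j$ be the set of light users other than $j$. By Hoeffding's inequality and a union bound over $M^{O(1)}$ triples, there is $E=O(\epsilon B\sqrt\ell)$ such that, with probability at least $0.9$,

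$$\Big|\sum_{i\in\mathcal L_j}\big(\hat\beta_i(\mu,\lambda)-\beta_i(\mu,\lambda)\big)\Big|\le E\tag{9}$$

for all users $j$, all $\mu\ge\mu_0$ in $\Lambda$, and all $\lambda\in\{0,\dots,M\}$.

For $A\subseteq\mathcal L_j$ and an integer $y\ge\sum_{i\in A}\min I_i$, let $V_A(y)$ be the optimal utility of $A$ from at most $y$ units, subject to $x_i\in I_i$. It is attained by starting at the left endpoints and taking the largest remaining increments. A bisection does this with $\tilde O(N)$ bits. Taking $\lambda$ to be the largest unused increment, or zero if there is none, shows that

$$V_A(y)=\min_{\lambda\in\{0,\dots,M\}}\Big\{\lambda y+\sum_{i\in A}\phi_i(\lambda)\Big\}.\tag{10}$$

For $\mu\ge\mu_0$ in $\Lambda$, we estimate this value by the public quantity

$$W_j(A,y,\mu)=\min_{\lambda\in\{0,\dots,M\}}\Big\{\lambda y+\sum_{i\in A}\bar\phi_i(\lambda)+\sum_{i\in\mathcal L_j}\hat\beta_i(\mu,\lambda)\Big\}-\sum_{i\in\mathcal L_j\setminus A}\pi_i(\mu).$$

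The random sum does not depend on $A$. This is why no union bound over subsets is needed.

*Lemma 6:* Suppose that (9) holds. Then $W_j(A,y,\mu)\le V_A(y)+E$ for all such arguments. Moreover, take $\mathbf x^o$ and $j$ from Lemma 4, and let $A=\{i\in\mathcal L_j:x_i^o>0\}$ and $y=\sum_{i\in A}x_i^o$. Then some $\mu\ge\mu_0$ in $\Lambda$ satisfies

$$W_j(A,y,\mu)\ge\sum_{i\in A}u_i(x_i^o)-2\epsilon B-E.$$

*Proof:* The first claim follows from (9) and (10), since $\bar\phi_i+\beta_i\le\phi_i$ on $A$ and $\beta_i\le\pi_i$ outside $A$.

For the second, apply Lemma 2 to $\mathcal L_j$ with $X_i=\{0\}\cup I_i$. Since $\mathbf x^o$ is optimal, $V=\sum_{i\in A}u_i(x_i^o)$. A user of type IS has no gap points. For a light user of type S, $\hat u_i$ is linear on $[0,t_i]$ and equals $u_i$ on $[t_i,M]$, so it is at most $\tau$ at gap points.

The resulting $\mu$ satisfies $\sum_{i\in\mathcal L_j}\phi_i^+(\mu)\le V+\tau\le2B$. If $j$ is light, it adds at most $B$. Hence, $\mu\ge\mu_0$. Define

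$$r_i=\begin{cases}\phi_i^+(\mu)+\mu x_i^o-u_i(x_i^o),&i\in A,\\ \phi_i^+(\mu),&i\in\mathcal L_j\setminus A.\end{cases}$$

These numbers are nonnegative, and Lemma 2 says that $\sum_ir_i\le\tau$.

For $i\in A$, let $J$ be a cell containing $x_i^o$. For every $\lambda$, we have $u_i(x_i^o)-\lambda x_i^o\le\bar\phi_i(\lambda)+\beta_J(\lambda)$. If $J$ is $\mu$-small, then $\beta_J(\lambda)\le\beta_i(\mu,\lambda)$. Otherwise, (5) gives

$$\omega(J)\le\delta_i\phi_i^+(\mu)+\delta_ir_i\le\omega(J)/2+\delta r_i,$$

so $\beta_J(\lambda)\le2\delta r_i$. In both cases,

$$\bar\phi_i(\lambda)+\beta_i(\mu,\lambda)\ge u_i(x_i^o)-\lambda x_i^o-2\delta r_i.$$

Outside $A$, (8) gives $\beta_i\ge0$ and $\pi_i(\mu)\le2\delta r_i$. Summing and using (9), we obtain $W_j\ge V-2\delta\tau-E$, as required. ∎

We now combine the two parts.

**Algorithm 2**

(a) Find $B$. Each user announces whether it is heavy. Find $\mu_0$ and collect the reports of the light users.

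(b) Assign the heavy users independently and uniformly to $\lceil8\sqrt N\rceil$ groups, and apply Lemma 5 to each nonempty group. Do this $\lceil\log_2(10N)\rceil$ times, keeping all offers.

(c) A *plan* of user $j$ consists of an amount $x_j$, offers with distinct owners other than $j$, and a triple $(A,y,\mu)$ as above. The sum of $x_j$, the offered amounts, and $y$ must be at most $M$. Its *score* is the sum of $u_j(x_j)$, the offered values, and $W_j(A,y,\mu)$. Each user sends its best score.

(d) A user with the highest score sends its plan. That user and the owners receive their amounts, and the users in $A$ receive an allocation attaining $V_A(y)$.

*Theorem 3:* Under (a)–(d) of Section II, for $0<\epsilon\le1/2$, there is a randomized $\epsilon$-efficient algorithm of cost $(N+N^{3/4}/\sqrt\epsilon)\log^{O(1)}(NL/\epsilon)$.

*Proof:* In one repetition of step (b), the $O(\sqrt N)$ group sizes $n_g$ satisfy

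$$\sum_g\Big(n_g+\sqrt{n_g/\epsilon}\Big)=O\big(N+N^{3/4}/\sqrt\epsilon\big).$$

The reports cost (6), and everything else costs $\tilde O(N)$. Hence, the expected number of bits is as claimed.

Take $\mathbf x^o$ and $j$ from Lemma 4. For each heavy $i\ne j$ with $x_i^o>0$, create a slot of amount $x_i^o$, initially held by $i$. Suppose that, in a repetition of step (b), the holder of an unsettled slot shares its group with neither $j$ nor another holder. We then *settle* the slot by passing it to the owner of that group's offer of amount $x_i^o$. This offer has value at least $(1-2\epsilon)u_i(x_i^o)$, and the holders remain distinct and different from $j$.

The holders and $j$ number at most $4\sqrt N$. Hence, given the past, each repetition settles an unsettled slot with probability at least $1/2$. All slots are therefore settled with probability at least $0.9$.

If this happens and (9) holds, the second claim of Lemma 6 gives user $j$ a plan with score at least $(1-2\epsilon)Z-2\epsilon B-E$. By the first claim, the output is worth at least the winning score minus $E$. By (3), the loss is $O(\epsilon\sqrt\ell)Z$ with probability at least $0.8$.

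Abort a run, allocating nothing, if it exceeds ten times the bound on its expected number of bits. A run still succeeds with probability at least $0.7$. Make $O(\ell)$ independent runs, let the users report their utilities in each, and keep the best. All runs fail with probability at most $\epsilon$, so the expected relative loss is $O(\epsilon\sqrt\ell)$. Dividing $\epsilon$ by a sufficiently large multiple of $\log(NL/\epsilon)$ completes the proof. ∎

*Remark 1:* Theorems 1 and 2 match whether the loss is measured against OPT or against $\max_iU_i(1)$. Theorem 3 measures it against OPT only. We do not know whether the same randomized cost suffices for a loss of $\epsilon\max_iU_i(1)$ when OPT is much larger than $\max_iU_i(1)$.

## IV. Downlink Power Allocation

In the single-cell model of [1], scaling all powers up lowers no user's signal to interference and noise ratio (SINR). Hence, the base-station may be assumed to use its whole budget $p_T$, and the SINR of user $i$ is

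$$\gamma_i(p_i)=\frac{n_ig_ip_i}{\theta g_i(p_T-p_i)+I_i}.$$

In this section, as in [1], $n_i$ is the processing gain, $g_i$ the path gain, $\theta$ the orthogonality factor, and $I_i$ the external interference and noise. Theorems 2 and 3 apply whenever the utilities, as functions of $p_i/p_T$, satisfy (a)–(d).

For the lower bounds, take $p_T=n_i=\theta=1$ and $I_i=g_i=1$ for every user. Then $\gamma=p/(2-p)$, and its inverse $p=2\gamma/(1+\gamma)$ is increasing and concave. Hence, every concave utility in Section II is also a concave function of the SINR. The remaining utility in (2) is exactly the Shannon capacity:

$$U_N(p)=\ln2-\ln(2-p)=\ln(1+\gamma).$$

Thus Theorem 1 holds even when all channels are identical and known, and every utility is concave in the SINR. The bounds concern privately known utility functions. They do not apply if all utilities come from a known family with a few parameters, which the users could simply report.

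## V. Conclusion

We determined, up to logarithmic factors, the feedback needed for near-optimal allocation with the four types of utility functions of bounded slope. Deterministic algorithms need $\tilde\Theta(N/\sqrt\epsilon)$ bits, and randomized algorithms need $\tilde\Theta(N+N^{3/4}/\sqrt\epsilon)$ bits. Concave users together with at most one known convex user already force these costs, and arbitrary mixtures of the four types add only logarithmic factors. We have not addressed the computation needed to choose the allocation from the feedback.
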